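\documentclass{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\oned}{M^{1}}
\newcommand{\md}{M^{m}}
\newcommand{\unit}{\mathbf{e}}

\begin{document}

\title{One-dimensional vs.\ Multi-dimensional Pricing\\ without Stable Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blockchain can charge for its $m$ resources through a single gas price or through one price per resource. Kiayias, Koutsoupias, Panagiotakos and Zioga proved that the second option yields more welfare in a block where both mechanisms have stable prices and see the same mempool. We remove both conditions. We keep their EIP-1559 update rule, truthful users and tip-maximizing block producers. Transactions may arrive arbitrarily and may wait, with values that stay constant or decay at a common rate. We prove that, over any horizon, multi-dimensional pricing obtains the full welfare of the best offline one-dimensional schedule that respects the gas target, less at most eight times the initial base fee of one target-size block. Prices need not converge.

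When its price moves, the one-dimensional mechanism can exceed its target. We show that it then beats multi-dimensional pricing by a factor of at most $2$, up to the additive term. The factor drops to $\kappa=2\ln(8/7)/\ln(9/7)\approx1.0627$ if values do not decay, no transaction it includes exceeds a resource target, and multi-dimensional pricing gets a number of extra blocks logarithmic in the rise of the gas price. In the opposite direction, for balanced gas weights and transactions that fit under the gas limit, the corresponding factors are $2m$ and $\kappa m$. All four factors are optimal for every $m\ge2$.
\end{abstract}

\section{Introduction}

Every node of a blockchain has to receive, execute and store each block. Protocols therefore limit the bandwidth, computation and storage that a block may use, and ration them by fees. In EIP-1559~\cite{eip1559}, the resources are merged into one quantity, gas. Its base fee rises after a block that exceeds a target and falls after a block that stays below it. We call this \emph{one-dimensional} mechanism $\oned$. The \emph{multi-dimensional} mechanism $\md$ runs the same rule separately for each of the $m$ resources.

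Kiayias, Koutsoupias, Panagiotakos and Zioga~\cite{kkpz} compared the two designs. Their main theorem states that a block of $\md$ has more welfare than a block of $\oned$, provided that (i) both mechanisms have stable prices, (ii) both see the same mempool, (iii) users are truthful, and (iv) the gas weights are safe. They also show that $\md$ can take longer to stabilize, and that its producers face a harder optimization problem under congestion. They point out that slow convergence may cost welfare, so the advantage of $\md$ could be lost in transient states.

Conditions (i) and (ii) are demanding. Stability means that every target is met exactly, whereas the base fee of EIP-1559 can be chaotic even under stationary demand~\cite{dynamical}. Moreover, unserved transactions stay in the mempool, so the two mechanisms stop seeing the same mempool as soon as they build different blocks. This paper compares their welfare without either condition.

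\medskip
\noindent\textbf{Our Results.}
We use the mechanisms of~\cite{kkpz}, including their tip-maximizing allocation rule, and we keep conditions (iii) and (iv). Arrivals are arbitrary, and each mechanism has its own mempool. Between two blocks, all pending values are multiplied by a common factor in $[0,1]$, which may vary over time. The factor $1$ gives \emph{patient} users and the factor $0$ gives \emph{impatient} ones. Let $W^m(N)$ and $W^1(N)$ be the welfare of the first $N$ blocks of the two mechanisms. Let $R_t$ be the base fee that $\md$ charges at time $t$ for a block that meets all its targets exactly.

\begin{itemize}
\item \emph{Dominance without stability.} Let $\mathrm{OPT}(N)$ be the largest welfare of a one-dimensional schedule that never exceeds the gas target. The schedule may know the future and may change its safe gas weights in every block. For all initial prices and all $N$ (Theorem~\ref{thm:main}),
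\[
W^m(N)\ \ge\ \mathrm{OPT}(N)+8\,(R_{N+1}-R_1).
\]
There is no multiplicative loss, and the total deficit is below $8R_1$ however many demand shocks occur. The theorem of~\cite{kkpz} corresponds to $N=1$ and $R_2=R_1$; its strict inequality is recovered in Remark~\ref{rem:strict}.

\item \emph{The exact welfare gap.} An unstable $\oned$ may exceed its target, and can then beat $\md$. Table~\ref{tab:gap} gives the largest possible advantage of each mechanism over the other (Theorems~\ref{thm:gap} and~\ref{thm:tight}). Its second column answers the question, raised in~\cite{kkpz}, of whether the advantage of $\md$ can be bounded.

\item \emph{Tractable block building.} These guarantees do not require producers to solve the multi-dimensional knapsack problem. Sorting the mempool once per block is enough (Remark~\ref{rem:greedy}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
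\hline
 & $\oned$ over $\md$ & $\md$ over $\oned$\\
\hline
Any common discount, equal horizons & $2$ & $2m$\\
Patient users, extra blocks for the trailing mechanism & $\kappa\approx1.0627$ & $\kappa m$\\
\hline
\end{tabular}
\caption{Worst-case welfare ratios for $m\ge2$ and balanced gas weights, up to an additive term proportional to the initial fees. The number of extra blocks is logarithmic in the rise of the leading mechanism's fees. The entry $\kappa$ assumes that no transaction included by $\oned$ exceeds a resource target by itself. The second column assumes that each transaction included by $\md$ fits in a block of $\oned$.}
\label{tab:gap}
\end{table}

\paragraph{Related work.}
Apart from~\cite{kkpz}, two papers are closest to ours. Both study the exponential variant of the update rule. Babaioff and Nisan~\cite{bn} consider one resource and patient users. They show that EIP-1559 with step $\eta$ obtains a fraction $e^{-\eta}$ of the offline optimum, if it gets a number of extra blocks logarithmic in the range of values and transactions are not too large. Their producer may pick any maximal set of eligible transactions, which is a weaker assumption than ours. They conjecture a similar result for a common discount rate. For $m=1$, our Theorem~\ref{thm:main} and Remark~\ref{rem:exp} give such a result for tip-maximizing producers, though not for their adversarial ones.

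Ben Eliezer and Nisan~\cite{ben} consider several resources. For patient users, step $1/8$ and a myopically optimal producer, they prove that multi-dimensional EIP-1559 obtains about $0.32$ of the offline \emph{multi-dimensional} optimum, up to additive terms. They also show that no online algorithm that keeps to the targets on average can guarantee more than $7/8+o(1)$ of that optimum. Their benchmark includes the integral one-dimensional schedules, and $0.32$ is the best earlier factor we know of for our comparison when transactions wait. Against one-dimensional schedules we obtain the factor $1$ for the rule of~\cite{kkpz}, and more than $0.937$ for the exponential rule.

Diamandis et al.~\cite{diamandis} derive multi-dimensional fee updates from duality, and Angeris et al.~\cite{angeris} prove $O(\sqrt N)$ regret against the best fixed prices. Lavee et al.~\cite{lavee} determine the throughput lost by the best safe gas measure; we use that measure to define our benchmark. The constant $\kappa$ is due to Leonardos et al.~\cite{chaos}, who obtained it as a bound on the average block size of EIP-1559. Wadhwa et al.~\cite{perils} exhibit demand on which a one-dimensional mechanism oscillates while a multi-dimensional one is stable. Wu et al.~\cite{wu} compare Ethereum's proposed mechanisms by calibrated simulation.

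Our proofs use several known ideas. Splitting welfare into payments and surplus is standard for posted prices~\cite{fgl}. Tracking the sum of all prices is the usual potential argument for multiplicative weights~\cite{ahk}. Comparing two schedules at every threshold of value per unit is the approach of~\cite{bn}. The new ingredient is the invariant in the proof of Lemma~\ref{lem:key}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and the benchmark. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:gap} determines the gap between the two mechanisms when both have moving prices. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Demand and welfare}

As in~\cite{kkpz}, each block limit is twice the corresponding target. We measure every resource, and also gas, in units of its target. All targets are thus $1$ and all limits are $2$. We write $z^+=\max\{z,0\}$, and $\unit_i$ for the $i$-th unit vector.

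\begin{definition}[Demand sequence]
Finitely many transactions arrive at each time $t=1,2,\dots$. Transaction $j$ has an arrival time $a_j$, a nonzero consumption vector $c^j\in\mathbb{R}^m_{\ge0}$ and an initial value $v_j\ge0$. Given discount factors $\delta_t\in[0,1]$, its value at time $t\ge a_j$ is
\[
v_{j,t}:=v_j\prod_{\tau=a_j}^{t-1}\delta_\tau .
\]
Users are \emph{patient} if all $\delta_t=1$, and \emph{impatient} if all $\delta_t=0$.
\end{definition}

A mechanism builds one block at each time $t$. Its \emph{mempool} consists of the transactions with $a_j\le t$ that it has not included earlier. The \emph{welfare} of the block is the sum of $v_{j,t}$ over its transactions. For a set $A$ of transactions we write $c(A)=\sum_{j\in A}c^j$, and likewise for other additive quantities.

\begin{assumption}[Truthfulness]\label{ass:truth}
The bid of a pending transaction at time $t$ is its current value $v_{j,t}$.
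\end{assumption}

This is condition (iii) of~\cite{kkpz}, and it is in force throughout. We do not claim that truthful bidding is an equilibrium when prices move.

\subsection{The one-dimensional mechanism}

The mechanism $\oned$ has weights $w_1,\dots,w_m$ and assigns gas $g_j:=\sum_i w_ic^j_i$ to transaction $j$. The gas limit must enforce every resource limit. In our units this condition, also in force throughout, reads as follows.

\begin{assumption}[Safety]
$w_i\ge1$ for every $i\in[m]$.
\end{assumption}

Put $\Lambda:=\sum_i w_i\ge m$. The weights are \emph{balanced} if all $w_i=1$, so that $\Lambda=m$.

At time $t$ the mechanism has a base fee $p_t>0$, and the tip of $j$ is $v_{j,t}-p_tg_j$. A subset of the mempool is valid if its gas is at most $2$ and none of its tips is negative. The block $B^1_t$ is a valid set of maximum total tip, with ties broken arbitrarily. The fee then becomes
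\[
p_{t+1}=p_t\Bigl(1+\frac{g(B^1_t)-1}{8}\Bigr).
\]

\subsection{The multi-dimensional mechanism}

At time $t$ the mechanism $\md$ has a mempool $P_t$ and base fees $r_t=(r_{1,t},\dots,r_{m,t})\in\mathbb{R}^m_{>0}$. The tip of $j$ is $v_{j,t}-r_t\cdot c^j$. A subset of $P_t$ is valid if it uses at most $2$ units of each resource and none of its tips is negative. The block $B_t$ is a valid set of maximum total tip, with ties broken arbitrarily, and
\begin{equation}\label{eq:update}
r_{i,t+1}=r_{i,t}\Bigl(1+\frac{c_i(B_t)-1}{8}\Bigr).
\end{equation}
Note that $\oned$ is this same mechanism run with gas as the only resource. We will use three quantities:
\[
R_t:=\sum_{i}r_{i,t},\qquad q_t:=r_t\cdot c(B_t),\qquad \pi_t:=\sum_{j\in B_t}v_{j,t}-q_t .
\]
They are the base fee of a target-size block, the amount burned, and the total tip. The welfare of $B_t$ is $\pi_t+q_t$.

\subsection{One-dimensional schedules}

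The \emph{size} of transaction $j$ is $s_j:=\max_i c^j_i$, and its \emph{density} at time $t$ is $v_{j,t}/s_j$. Size is the minimal safe gas measure of Lavee et al.~\cite{lavee}. We need only the immediate inequalities
\begin{equation}\label{eq:size}
s_j\le g_j\qquad\text{and}\qquad r_t\cdot c^j\le R_t\,s_j .
\end{equation}

\begin{definition}[One-dimensional schedule]\label{def:schedule}
Fix $\sigma\in\{1,2\}$. Let $\mu_j:=1/\sigma$ if $s_j\le\sigma$, and $\mu_j:=0$ otherwise. A \emph{one-dimensional schedule of order $\sigma$} is a family of numbers $x_{j,t}\ge0$, with $x_{j,t}=0$ for $t<a_j$, such that
\[
\sum_t x_{j,t}\le\mu_j\quad\text{for all }j,\qquad\qquad \sum_j s_jx_{j,t}\le1\quad\text{for all }t .
\]
Its welfare is $W(x,N):=\sum_{t\le N}\sum_j v_{j,t}x_{j,t}$. We denote by $\mathrm{OPT}(N)$ the maximum of $W(x,N)$ over schedules of either order.
\end{definition}

Order $1$ is the main case. By~\eqref{eq:size}, it covers every sequence of blocks that stay within the gas target, even if the blocks are chosen offline and each uses different safe weights. Order $2$ allows half of any transaction that fits in a block. It will let us handle large transactions in Section~\ref{sec:gap}.

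\section{Welfare Comparison without Stability}\label{sec:main}

In this section we show that $\md$ keeps up with every one-dimensional schedule, whatever its prices do.

The starting point is that the sum of the $m$ base fees behaves like a single base fee. Adding~\eqref{eq:update} over all resources gives
\begin{equation}\label{eq:sum}
R_{t+1}-R_t=\frac{q_t-R_t}{8}.
\end{equation}
The total amount burned is therefore $\sum_tR_t$ plus a telescoping term, and it remains to bound the welfare of a schedule by $\sum_t(\pi_t+R_t)$. With a common mempool this can be done block by block. With separate mempools it cannot: the schedule may collect a valuable transaction at a time when $R_t$ is low, long after $\md$ included it for a negligible tip. We handle this by capping all densities at a level $\rho$ and maintaining one inequality for every $\rho$.

\begin{theorem}\label{thm:main}
For every $m\ge1$, every demand sequence, all initial base fees and every $N\ge1$,
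\[
W^m(N)\ \ge\ \mathrm{OPT}(N)+8\,(R_{N+1}-R_1).
\]
In particular, $W^m(N)\ge\mathrm{OPT}(N)-8R_1$.
\end{theorem}

Fix an order $\sigma$ and the numbers $\mu_j$ of Definition~\ref{def:schedule}. We first isolate the property of the blocks that the proof uses.

\begin{definition}[Adequate block]
A block $B_t\subseteq P_t$ is \emph{adequate} if none of its tips is negative and there is $\lambda\ge R_t$ with
\begin{equation}\label{eq:adequate}
\pi_t\ \ge\ \lambda-R_t+\sum_{j\in P_t}\mu_j\,(v_{j,t}-\lambda s_j)^+ .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:adequate}
Every block of $\md$ is adequate.
\end{lemma}

\begin{proof}
We use the classical greedy rounding for knapsack. List the transactions $j\in P_t$ with $s_j\le\sigma$ and density above $R_t$, in order of decreasing density. By~\eqref{eq:size}, each has tip at least $v_{j,t}-R_ts_j>0$. Let $A$ be the shortest prefix with $s(A)\ge\sigma$, and let $\lambda$ be the density of its last element. If there is no such prefix, let $A$ be the whole list and let $\lambda=R_t$.

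In both cases $(\lambda-R_t)s(A)\ge\sigma(\lambda-R_t)$. The elements of $A$ have density at least $\lambda$, and all other pending transactions of size at most $\sigma$ have density at most $\lambda$. So the total tip of $A$ is at least
\[
(\lambda-R_t)\,s(A)+\sum_{j\in A}(v_{j,t}-\lambda s_j)\ \ge\ \sigma\Bigl(\lambda-R_t+\sum_{j\in P_t}\mu_j(v_{j,t}-\lambda s_j)^+\Bigr).
\]
If $\sigma=1$, then $s(A)\le2$ and $A$ is valid. If $\sigma=2$, the last element of $A$ (if any) and the rest of $A$ are two valid sets, and one of them carries at least half of the tips. Hence some valid set has total tip at least the right side of~\eqref{eq:adequate}. The block $B_t$ has at least that total tip.
\end{proof}

The next lemma is the core of the argument. We state it with an inequality in place of~\eqref{eq:sum}, because discounting will be absorbed into the prices.

\begin{lemma}\label{lem:key}
Consider any sequence of positive fee vectors $r_t$ and adequate blocks $B_t$ such that
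\begin{equation}\label{eq:drift}
R_{t+1}-R_t\ \ge\ \frac{q_t-R_t}{8}\qquad\text{for all }t .
\end{equation}
Then every schedule $x$ of order $\sigma$ satisfies $W(x,N)\le\sum_{t\le N}(\pi_t+R_t)$ for all $N$.
\end{lemma}

\begin{proof}
\emph{Patient users.} Assume first that $v_{j,t}=v_j$ throughout. For $\rho>0$ let $u_j(\rho):=(v_j-\rho s_j)^+$, so that $v_j-u_j(\rho)=\min\{v_j,\rho s_j\}$. Define
\begin{align*}
D_t(\rho)&:=\sum_{\tau\le t}\Bigl(\pi_\tau+R_\tau-\sum_{j\in B_\tau}\mu_ju_j(\rho)-\sum_jx_{j,\tau}\min\{v_j,\rho s_j\}\Bigr),\\
\Psi_\rho(R)&:=8\int_0^R\Bigl(1-\frac{\rho}{z}\Bigr)^+dz .
\end{align*}
The function $\Psi_\rho$ is nonnegative and convex, and it vanishes for $R\le\rho$. We prove by induction on $t\ge0$ that
\begin{equation}\label{eq:invariant}
D_t(\rho)+\Psi_\rho(R_{t+1})\ \ge\ 0\qquad\text{for all }\rho>0 .
\end{equation}
This holds for $t=0$, since $D_0=0$. Let $t\ge1$, take $\lambda$ from~\eqref{eq:adequate}, and put
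\[
h(\rho):=\pi_t+R_t-\rho-\sum_{j\in B_t}\mu_ju_j(\rho).
\]
Each $u_j$ is convex, so $h$ is concave. Since $\sum_js_jx_{j,t}\le1$, we have
\begin{equation}\label{eq:step}
D_t(\rho)\ \ge\ D_{t-1}(\rho)+h(\rho).
\end{equation}
We distinguish three ranges of $\rho$.

\smallskip
\emph{Case 1: $\rho\le R_t$.} Let $j\in B_t$. The number $(\rho/R_t)\,r_t\cdot c^j$ is at most $v_j$ because the tip of $j$ is nonnegative, and it is at most $\rho s_j$ by~\eqref{eq:size}. Hence
\[
\mu_ju_j(\rho)\ \le\ u_j(\rho)\ \le\ v_j-\frac{\rho}{R_t}\,r_t\cdot c^j .
\]
Summing over $B_t$, whose total value is $\pi_t+q_t$, gives
\begin{equation}\label{eq:low}
h(\rho)\ \ge\ R_t-\rho-q_t+\frac{\rho}{R_t}q_t\ =\ -\Bigl(1-\frac{\rho}{R_t}\Bigr)(q_t-R_t).
\end{equation}
The slope of $\Psi_\rho$ at $R_t$ is $8(1-\rho/R_t)\ge0$. By convexity and~\eqref{eq:drift},
\[
\Psi_\rho(R_{t+1})\ \ge\ \Psi_\rho(R_t)+\Bigl(1-\frac{\rho}{R_t}\Bigr)(q_t-R_t).
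\]
Combining this with~\eqref{eq:step} and~\eqref{eq:low}, we get $D_t(\rho)+\Psi_\rho(R_{t+1})\ge D_{t-1}(\rho)+\Psi_\rho(R_t)\ge0$.

\smallskip
\emph{Case 2: $R_t\le\rho\le\lambda$.} Here $\Psi_\rho(R_t)=0$, so the induction hypothesis gives $D_{t-1}(\rho)\ge0$. By~\eqref{eq:step}, $D_t(\rho)\ge h(\rho)$. Now $h(R_t)\ge0$ by~\eqref{eq:low}, and~\eqref{eq:adequate} gives
\[
h(\lambda)\ \ge\ E:=\sum_{j\in P_t\setminus B_t}\mu_ju_j(\lambda)\ \ge\ 0 .
\]
By concavity $h(\rho)\ge0$, and so $D_t(\rho)\ge0$. For $\rho=\lambda$ we have shown more, namely $D_t(\lambda)\ge E$.

\smallskip
\emph{Case 3: $\rho>\lambda$.} Let
\[
d_j:=u_j(\lambda)-u_j(\rho)=\min\{v_j,\rho s_j\}-\min\{v_j,\lambda s_j\},
\]
so that $0\le d_j\le u_j(\lambda)$. Let $X_j:=\sum_{\tau\le t}x_{j,\tau}\le\mu_j$. A transaction that has arrived by time $t$ lies in exactly one of $B_1,\dots,B_t$ and $P_t\setminus B_t$. Therefore
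\[
D_t(\rho)-D_t(\lambda)=\sum_{j\in B_1\cup\dots\cup B_t}(\mu_j-X_j)\,d_j-\sum_{j\in P_t\setminus B_t}X_j\,d_j\ \ge\ -E .
\]
Since $D_t(\lambda)\ge E$, we get $D_t(\rho)\ge0$.

\smallskip
This proves~\eqref{eq:invariant}. Now take $t=N$, and take $\rho$ larger than $R_{N+1}$ and than the density of every transaction that has arrived by time $N$. Then $\Psi_\rho(R_{N+1})=0$ and $u_j(\rho)=0$ for all these transactions. Thus~\eqref{eq:invariant} reads $\sum_{t\le N}(\pi_t+R_t)-W(x,N)\ge0$.

\medskip
\emph{Positive discount factors.} Let $\beta_t:=\delta_1\cdots\delta_{t-1}>0$, a nonincreasing sequence. Consider patient users with values $\tilde v_j:=v_j/\beta_{a_j}$, the fees $\tilde r_t:=r_t/\beta_t$, and the same blocks. Since $\tilde v_j=v_{j,t}/\beta_t$, every value, fee and tip at time $t$ has been divided by $\beta_t$. The blocks thus remain adequate. Condition~\eqref{eq:drift} is preserved as well, because
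\[
\tilde R_{t+1}=\frac{R_{t+1}}{\beta_{t+1}}\ \ge\ \frac{R_{t+1}}{\beta_t}\ \ge\ \tilde R_t+\frac{\tilde q_t-\tilde R_t}{8}.
\]
Put $\Delta_t:=\pi_t+R_t-\sum_jv_{j,t}x_{j,t}$. The patient case shows that $S_t:=\sum_{\tau\le t}\Delta_\tau/\beta_\tau\ge0$ for every $t$. Summation by parts gives
\[
\sum_{t\le N}\Delta_t=\beta_NS_N+\sum_{t<N}(\beta_t-\beta_{t+1})S_t\ \ge\ 0 .
\]

\emph{General discount factors.} Cut $\{1,\dots,N\}$ after every $t$ with $\delta_t=0$. During one of the resulting intervals, all transactions that arrived before it have value $0$. They add nothing to the welfare of $x$ or to the sum in~\eqref{eq:adequate}. They are in no block of the interval, since their base fee is positive. We may therefore delete them. The discount factor that follows the last block of the interval plays no role in it and may be replaced by $1$. The previous case now applies to each interval, and we add the resulting inequalities.
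\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x$ be a schedule of either order. By Lemma~\ref{lem:adequate} and~\eqref{eq:sum}, Lemma~\ref{lem:key} applies to $\md$. Using~\eqref{eq:sum} once more,
\[
W^m(N)=\sum_{t\le N}(\pi_t+R_t)+\sum_{t\le N}(q_t-R_t)\ \ge\ W(x,N)+8\,(R_{N+1}-R_1).\qedhere
\]
\end{proof}

If the base fee of $\oned$ does not rise, its blocks use at most one unit of gas and form a schedule of order $1$. This gives the following.

\begin{corollary}\label{cor:stable}
If $p_{t+1}\le p_t$ for all $t\le N$, and in particular if $\oned$ is stable, then
\[
W^m(N)\ \ge\ W^1(N)+8\,(R_{N+1}-R_1).
\]
\end{corollary}

\begin{remark}[Strict inequality]\label{rem:strict}
Suppose in Corollary~\ref{cor:stable} that $N=1$ or that users are impatient. Then $B^1_t\subseteq P_t$, and the members of $B^1_t$ with nonnegative tip in $\md$ form a valid set. As $\sum_ic_i(B^1_t)\le g(B^1_t)\le1$, we get $\pi_t\ge\sum_{j\in B^1_t}v_{j,t}-\max_ir_{i,t}$. By~\eqref{eq:sum}, the bound of the corollary then improves by $\sum_{t\le N}(R_t-\max_ir_{i,t})$, which is positive for $m\ge2$. For $N=1$ and stable prices, this is the strict inequality of~\cite{kkpz}.
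\end{remark}

\begin{remark}[Tractable producers]\label{rem:greedy}
Tip maximization entered the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:adequate}. That lemma exhibits three candidate sets, one for $\sigma=1$ and two for $\sigma=2$. For a mempool of $n$ transactions, they can be found with $O(nm+n\log n)$ arithmetic operations. Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:gap} below, holds for all producers whose blocks are valid and earn at least as much as the best candidate. The hardness of revenue maximization shown in~\cite{kkpz} therefore does not affect these guarantees.
\end{remark}

\begin{remark}[The exponential rule]\label{rem:exp}
Rule~\eqref{eq:update} lets $\md$ exceed its targets slightly on average (see Lemma~\ref{lem:overshoot}). Suppose we use instead $r_{i,t+1}=r_{i,t}\,e^{\eta(c_i(B_t)-1)}$ with $\eta=1/8$. Condition~\eqref{eq:drift} holds because $e^z\ge1+z$, so Lemma~\ref{lem:key} still applies. By convexity, $e^{\eta(y-1)}\le e^{-\eta}+y\sinh\eta$ for $y\in[0,2]$. Hence $R_{t+1}\le e^{-\eta}R_t+q_t\sinh\eta$, and summing gives $\sinh\eta\sum_{t\le N}q_t\ge(1-e^{-\eta})\sum_{t\le N}R_t-R_1$. Since $\pi_t\ge0$ and $\sinh\eta\ge1/8$, it follows that
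\[
W^m(N)\ \ge\ \theta\cdot\mathrm{OPT}(N)-8R_1,\qquad\text{where }\ \theta=\frac{1-e^{-\eta}}{\sinh\eta}=\frac{2}{1+e^{1/8}}>0.937 .
\]
\end{remark}

Neither constant in Theorem~\ref{thm:main} can be improved. Let users be impatient, and let one transaction with consumption $(1,\dots,1)$ arrive per block. If its value is always $2R_1$, then $\md$ is stable and the theorem holds with equality. If its value at time $t$ is $(1-\epsilon)(7/8)^{t-1}R_1$, then $\md$ includes nothing, while $\mathrm{OPT}(N)=8(1-\epsilon)(R_1-R_{N+1})$.

The discount must also be common to all users, as the results of~\cite{bn} suggest. Take $m=1$ and initial fee $1$. In each of the first $n$ blocks, let two unit-size transactions arrive: a patient one of value $1+\epsilon$ and an impatient one of value $1-\epsilon$. The mechanism includes only the patient ones. Within $2n$ blocks, a schedule can include them all.

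\section{The Welfare Gap in Transient States}\label{sec:gap}

We now let the prices of both mechanisms move freely, and determine how far each can get ahead of the other.

The idea is to scale down the blocks of one mechanism until they form a one-dimensional schedule, and then to apply Theorem~\ref{thm:main} to the other mechanism. This works in both directions, since the theorem with $m=1$ applies to $\oned$. In general we must scale by the largest possible block. Patient transactions can also be postponed, so for them it suffices to scale by the average block.

\subsection{Preliminaries}

Recall that $\kappa:=2\ln(8/7)/\ln(9/7)\approx1.0627$. The first lemma is a finite-horizon form of the bound of Leonardos et al.~\cite{chaos}.

\begin{lemma}\label{lem:overshoot}
Let $z_t>0$, $y_t\in[0,2]$ and $z_{t+1}=z_t(1+(y_t-1)/8)$ for $a\le t\le b$. Then
\[
\sum_{t=a}^by_t\ \le\ \kappa\Bigl(b-a+1+\log_{8/7}\frac{z_{b+1}}{z_a}\Bigr),
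\]
with equality if every $y_t$ is $0$ or $2$.
\end{lemma}

\begin{proof}
The concave function $y\mapsto\log_{8/7}(1+(y-1)/8)$ agrees with $y/\kappa-1$ at $y=0$ and at $y=2$. Hence $y_t/\kappa-1\le\log_{8/7}(z_{t+1}/z_t)$, with equality at these two points. Sum over $t$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $A_1,\dots,A_N$ be disjoint sets of transactions, where those in $A_t$ have arrived by time $t$, and let $A$ be their union. Suppose that $\gamma>0$ and the integer $L\ge0$ satisfy
\[
\sum_{t=a}^Ns(A_t)\ \le\ \gamma\,(N-a+1+L)\qquad\text{for all }a\in[N].
\]
Then there are numbers $x_{j,t}\ge0$, for $j\in A$ and $a_j\le t\le N+L$, such that $\sum_tx_{j,t}=1/\gamma$ for all $j\in A$ and $\sum_js_jx_{j,t}\le1$ for all $t$.
\end{lemma}

\begin{proof}
Consider a queue that receives $s_j/\gamma$ units of work for each $j\in A_t$ at time $t$. At each time it then serves one unit of work, or all its work if it holds less. Let $s_jx_{j,t}$ be the work of $j$ served at time $t$. The backlog satisfies $Q_0=0$ and $Q_t=(Q_{t-1}+s(A_t)/\gamma-1)^+$. If $Q_N>0$, let $a-1$ be the last time before $N$ at which the backlog is zero. Then $Q_N=\sum_{t=a}^N(s(A_t)/\gamma-1)\le L$. So the queue is empty after time $N+L$.
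\end{proof}

\subsection{Bounds in both directions}

For a horizon $N$, define the \emph{lags}
\[
L^1:=\Bigl\lceil\log_{8/7}\ \max_{t\le N+1}\frac{p_{N+1}}{p_t}\Bigr\rceil,\qquad
L^m:=\Bigl\lceil\log_{8/7}\ \max_{i\in[m],\ t\le N+1}\frac{r_{i,N+1}}{r_{i,t}}\Bigr\rceil .
\]
If each fee stays within a range of ratio $K$, the lags are at most $\lceil7.5\ln K\rceil$ for all $N$.

\begin{theorem}\label{thm:gap}
Let $m\ge2$. Run $\oned$ and $\md$ on the same demand sequence from any initial fees, and let $N\ge1$.
\begin{enumerate}
\item[(a)] $W^1(N)\le2\,\bigl(W^m(N)+8R_1\bigr)$.
\item[(b)] If every transaction included by $\md$ has gas at most $2$, then $W^m(N)\le2\Lambda\,\bigl(W^1(N)+8p_1\bigr)$.
\end{enumerate}
For patient users the following also hold.
\begin{enumerate}
\item[(c)] If every transaction included by $\oned$ has size at most $1$, then $W^1(N)\le\kappa\,\bigl(W^m(N+L^1)+8R_1\bigr)$.
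\item[(d)] If every transaction included by $\md$ has gas at most $2$, then $W^m(N)\le\kappa\Lambda\,\bigl(W^1(N+L^m)+8p_1\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Set $x_{j,t}=1/2$ for $j\in B^1_t$, and $x_{j,t}=0$ otherwise. Since $s(B^1_t)\le g(B^1_t)\le2$, this is a schedule of order $2$. Its welfare is $W^1(N)/2$, and Theorem~\ref{thm:main} gives the claim.

(b) View $\oned$ as a mechanism with one resource, so that the size of $j$ is $g_j$ and $R_1$ becomes $p_1$. We have $g(B_t)=\sum_iw_ic_i(B_t)\le2\Lambda$. Thus $x_{j,t}=1/(2\Lambda)$ for $j\in B_t$ defines a schedule of order $2$ for this resource, with welfare $W^m(N)/(2\Lambda)$. Apply Theorem~\ref{thm:main} to $\oned$.

(c) By~\eqref{eq:size} and Lemma~\ref{lem:overshoot}, $\sum_{t=a}^Ns(B^1_t)\le\kappa(N-a+1+L^1)$ for all $a\in[N]$. Apply Lemma~\ref{lem:smooth} with $\gamma=\kappa\ge1$. It yields a schedule of order $1$ that includes a fraction $1/\kappa$ of every transaction of $B^1_1,\dots,B^1_N$ by time $N+L^1$. Users are patient, so its welfare is $W^1(N)/\kappa$. Apply Theorem~\ref{thm:main} with horizon $N+L^1$.

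(d) Apply Lemma~\ref{lem:overshoot} to each resource $i$, multiply by $w_i$ and add. This gives $\sum_{t=a}^Ng(B_t)\le\kappa\Lambda(N-a+1+L^m)$ for all $a\in[N]$. Use Lemma~\ref{lem:smooth} with gas as size and $\gamma=\kappa\Lambda\ge2$. It yields a schedule of order $2$ for the single resource gas, with welfare $W^m(N)/(\kappa\Lambda)$ by time $N+L^m$. Apply Theorem~\ref{thm:main} to $\oned$.
\end{proof}

The same arguments cover two scenarios considered in~\cite{kkpz}. First, if both mechanisms are stable, then $g(B_t)=\Lambda$ and $p_{N+1}=p_1$. In (b) we may then take $x_{j,t}=1/\Lambda$, which gives $W^m(N)\le\Lambda\,W^1(N)$.

Second, suppose under the hypotheses of (c) that $\oned$ exceeds its target in at most $Z$ blocks, for instance because it stabilizes $Z$ blocks after a demand shock. Lemma~\ref{lem:smooth} then applies with $\gamma=1$ and $L=Z$, so $W^m(N+Z)\ge W^1(N)-8R_1$. The stabilization time of $\md$ does not appear in this bound, and it may be infinite.

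\subsection{Optimality of the constants}

We now show that all four factors are attained in the limit. A first phase of small total value separates the fees of the two mechanisms. In the second phase, one mechanism sits at a fixed price, while the other builds full blocks as often as its update rule permits.

\begin{theorem}\label{thm:tight}
Let $m\ge2$ and let the weights be balanced. None of the factors $2$, $2m$, $\kappa$ and $\kappa m$ in Theorem~\ref{thm:gap} can be decreased, even if all initial fees of the two mechanisms are equal.

The factors in (a) and (b) are optimal for each constant discount factor $\delta\in[0,1]$. If $\delta<1$, they remain optimal when the mechanism on the right side is given any number of extra blocks.
\end{theorem}

\begin{proof}
Fix integers $n,k\ge1$ and a small $\epsilon>0$, and let $N=n+k$. Put $f_t:=(8/9)^{n-t+1}$, and let all initial fees equal $f_1$. The additive terms $8R_1$ and $8p_1$ are then at most $8m$. We use Instance I for (a) and (c), and Instance II for (b) and (d).

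\smallskip
\emph{First phase of Instance I.} At each time $t\le n$, one transaction arrives, with consumption $2\unit_1+\unit_2$ and value $4f_t$. Its gas is $3$, so $\oned$ never includes it. By induction, $r_{1,t}=f_t$, $r_{2,t}=f_1\le f_t$, and $\md$ includes it on arrival. At time $n+1$ we have
\[
r_{1,n+1}=1,\qquad p_{n+1}=(7/9)^n .
\]
Call $\oned$ the \emph{leader} and $\md$ the \emph{follower}, and let $I=\{1\}$.

\smallskip
\emph{First phase of Instance II.} At each time $t\le n$, two transactions of value $2f_t$ arrive, with consumptions $\unit_1$ and $(\unit_1+\unit_2)/2$. Each has gas $1$. By induction, $p_t=f_t$, all $r_{i,t}\le f_t$, and both mechanisms include both transactions on arrival. At time $n+1$ we have
\[
p_{n+1}=1,\qquad r_{1,n+1}=(17/18)^n,\qquad r_{2,n+1}=(5/6)^n,\qquad r_{i,n+1}=(7/9)^n\quad(i\ge3).
\]
Call $\md$ the leader and $\oned$ the follower, and let $I=[m]$.

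In both instances, the total value of the first phase is $4\sum_{t\le n}f_t<32$.

\smallskip
\emph{Second phase.} At each of the next $k$ times, one \emph{premium} transaction arrives, with consumption $\unit_1$ and value $1+\epsilon$. For each $i\in I$, two \emph{ordinary} transactions also arrive, with consumption $\unit_i$ and value $1-\epsilon$. Nothing arrives after time $N$. Every transaction included by the leader has gas $1$, so the size and gas hypotheses of Theorem~\ref{thm:gap} hold for the leader.

The follower starts this phase charging exactly $1$ for each of these transactions. It includes the premium transaction and nothing else, so this charge remains $1$ throughout the phase. Its welfare up to time $N$ is at most $32+(1+\epsilon)k$.

The leader has $|I|$ fees. Each new transaction is charged only one of them, so they evolve independently. When a fee is below $1-\epsilon$, the leader fills the corresponding capacity with two transactions of value at least $1-\epsilon$, and the fee is multiplied by $9/8$. When it is above $1+\epsilon$, the capacity is unused, and the fee is multiplied by $7/8$.

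Let $\varphi(z)=9z/8$ for $z<1$ and $\varphi(z)=7z/8$ for $z>1$. The orbits of $(7/9)^n$, $(17/18)^n$ and $(5/6)^n$ under $\varphi$ never reach $1$. Indeed, their numerators keep the prime factor $7$, $17$ or $5$, respectively, while their denominators contain only the primes $2$ and $3$. Given $n$ and $k$, choose $\epsilon<1/k$ so small that the first $k$ points of these orbits avoid $[1-\epsilon,1+\epsilon]$. The leader's fees then follow these orbits from time $n+1$ to time $N+1$.

\smallskip
\emph{Parts (a) and (b).} Given $k$, choose $n$ with $(17/18)^n(9/8)^k<1$. The leader's fees stay below $1$, so its welfare is at least $2|I|(1-\epsilon)k$. The follower's welfare plus the additive term is at most $(1+\epsilon)k+32+8m$. As $k\to\infty$, the ratio of these bounds tends to $2|I|$. This is $2$ in Instance I and $2m$ in Instance II.

The argument so far holds for every $\delta$. If $\delta<1$, the transactions left in the follower's mempool after time $N$ have total value at most $2|I|/(1-\delta)$. Extra blocks therefore do not change the limit.

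\smallskip
\emph{Parts (c) and (d).} Let users be patient and take $n=1$. Up to time $N+1$, the leader's fees lie in $[7/9,\,9/8]$. The ratio of these endpoints is $81/56<(8/7)^3$, so the leader's lag is at most $3$. By the equality case of Lemma~\ref{lem:overshoot}, the leader uses at least $\kappa(k-3)$ units of each of its $|I|$ capacities in the second phase. Its welfare is thus at least $\kappa|I|(1-\epsilon)(k-3)$. The follower gains at most $6$ in three extra blocks, so its welfare plus the additive term is at most $(1+\epsilon)k+38+8m$. As $k\to\infty$, the ratio of these bounds tends to $\kappa|I|$.
\end{proof}

In particular, the conclusion of~\cite{kkpz} becomes false if stability is simply dropped for both mechanisms. Together with Corollary~\ref{cor:stable}, this shows that the condition which matters is the one on $\oned$, since it keeps that mechanism within its target.

\section{Conclusions and Open Questions}\label{sec:concl}

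For truthful users with a common discount, the welfare guarantee of multi-dimensional pricing does not depend on price convergence. Beyond a start-up cost of $8R_1$, the one-dimensional mechanism can get ahead only by exceeding its gas target. This also limits the adaptive gas weights proposed in~\cite{kkpz}: Corollary~\ref{cor:stable} and Theorem~\ref{thm:gap}(a),(c) use the weights only through $s_j\le g_j$, so they hold when safe weights change from block to block. We leave three questions open.

\paragraph{Strategic users.} A user who can wait may gain by bidding below her value. How much of Theorem~\ref{thm:main} survives if Assumption~\ref{ass:truth} is replaced by an equilibrium condition?

\paragraph{Intermediate designs.} Our benchmark has one capacity constraint. It does not cover mechanisms with two or three synthetic resources, or mechanisms with several meters and a single price, such as those studied in~\cite{wu}. It would be useful to know by how much these can outperform $\md$ when prices move.

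\paragraph{Different update speeds.} Identity~\eqref{eq:sum} relies on all resources having the same step size, and Lemma~\ref{lem:adequate} relies on each limit being twice the target. We do not know the exact guarantee when these parameters differ across resources.

\end{document}
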